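# Wasserstein Distribution Shift in High Dimensions: Exact Minimax Error and the Limits of Distributionally Robust Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein distributionally robust estimators are meant to protect against training data that come from the wrong distribution. Aolaritei, Shafiee and Dörfler computed their high-dimensional error when the data come from the right one. We ask how well any estimator can do when the data are actually shifted, using the same transportation cost and radius scaling. For Gaussian linear regression, we show that the minimax error is given by an optimization problem in two scalar variables and is attained by a rescaled convex estimator. The formula holds at every radius whenever the ratio of dimension to sample size is at least the explained fraction of the response variance. This covers the entire over-parametrized regime. The formula also holds for every ratio at small radii, and an example shows that some restriction is necessary. Finally, against an adversary who sees the sample, the distributionally robust least-squares estimator can break down at an arbitrarily small fraction of the best possible radius.

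## 1 Introduction

We study the recovery of $\theta_0\in\mathbb R^d$ in the linear model $Y=\theta_0^\top X+Z$, and we write $\mathbb P_{\theta_0}$ for the law of $(X,Y)$. The $n$ training samples are drawn from a law $\mathbb Q$ that may differ from $\mathbb P_{\theta_0}$. The difference is measured by the type-2 Wasserstein discrepancy
$$W_2(\mathbb Q,\mathbb P)=\min\big\{\mathbb E\|X'-X\|^2:\ (X',Y)\sim\mathbb Q,\ (X,Y)\sim\mathbb P\big\},$$
which moves features and leaves responses in place. Let $\mathbb B_\varepsilon(\mathbb P)=\{\mathbb Q:W_2(\mathbb Q,\mathbb P)\le\varepsilon\}$. A standard response to such shifts is the *distributionally robust estimator* (DRE)
$$\hat\theta_{\rm DRE}\in\arg\min_{\theta}\ \sup_{\mathbb Q\in\mathbb B_{\varepsilon}(\widehat{\mathbb P}_n)}\mathbb E_{\mathbb Q}\big[L(Y-\theta^\top X)\big],\tag{1}$$
where $\widehat{\mathbb P}_n$ is the empirical distribution and $L$ is a convex loss.

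Aolaritei, Shafiee and Dörfler [1] computed the limiting error of (1) when $d/n\to\rho$ and $\varepsilon=\varepsilon_0/n$, and asked for the corresponding fundamental limits. Distribution shift is among their motivations, but their analysis takes $\mathbb Q=\mathbb P_{\theta_0}$. In that case, with Gaussian noise, ridge regression is already asymptotically minimax [6]. We therefore ask for the fundamental limit in the presence of a shift:
$$\mathcal R_n=\inf_{\hat\theta}\ \sup_{\|\theta_0\|^2=d\sigma_{\theta_0}^2}\ \sup_{\mathbb Q\in\mathbb B_\varepsilon(\mathbb P_{\theta_0})}\ \mathbb E_{\mathbb Q^{\otimes n}}\frac{\|\hat\theta-\theta_0\|^2}{\|\theta_0\|^2}.\tag{2}$$
The infimum runs over all, possibly randomized, estimators. In particular, $\mathcal R_n$ bounds from below the worst-case error of (1) for every loss and every tuning rule.

The closest earlier work falls into two groups.

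- **Rates under feature perturbations.** Zhu, Jiao and Steinhardt [16] and Liu and Loh [12] bound the error of regression under type-1 Wasserstein contamination up to constant factors. Nietert and Kuhn [14] determine minimax regret rates under type-2 perturbations, and the exact constant in the population limit as the radius vanishes. In our regime, both the sampling error and the effect of the shift are of constant order, so these results do not determine (2).

- **Exact risks.** Chao and Dobriban [5] obtain exact minimax risks for location estimation, and for fixed-design prediction with perturbed *responses*. For independent contamination of a location model, they find that the adversary adds variance at small radii and bias at large ones. Nguyen et al. [13] show that affine estimators and Gaussian laws form a saddle point when the measurement matrix is known exactly. These results rest on estimators that are affine in the perturbed data. Ridge regression is not affine in the features.

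We work under the following assumption.

**Assumption 1.1** (High-dimensional asymptotics).

1. $X\sim\mathcal N(0,d^{-1}I_d)$ and $Z\sim\mathcal N(0,\sigma_Z^2)$ are independent.
2. $d,n\to\infty$ with $d/n\to\rho\in(0,\infty)$.
3. The radius is $\varepsilon=\delta^2/d$. The positive constants $\delta,\sigma_{\theta_0},\sigma_Z$ are known.

Thus $\varepsilon_0=\delta^2/\rho$ in the scaling of [1]. We write $\mathcal R_n(\delta)$ for (2), and define $a,b>0$ by
$$a^2=\frac{\sigma_{\theta_0}^2}{\sigma_{\theta_0}^2+\sigma_Z^2},\qquad b^2=1-a^2 .$$

**Contributions.**

1) **Exact minimax error.** If $\rho\ge a^2$, we determine $\lim\mathcal R_n(\delta)$ for every $\delta$, together with a least favorable distribution and an optimal estimator (Theorem 4.1). The same formula holds for every $\rho$ when $\delta$ is small. To our knowledge, this is the first exact minimax error for regression with Wasserstein-perturbed features in the proportional regime.

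2) **Range of validity.** If $\rho<a^4$, the formula fails at some radii (Proposition 4.4). Hence it holds for all radii and all signal-to-noise ratios if and only if $\rho\ge1$.

3) **Fragility of the DRE.** Against an adversary who sees the sample, the best possible breakdown point is $\delta=a$. For $\rho>1$ and $\sigma_Z\ge\sigma_{\theta_0}$, the squared-loss DRE with any deterministic radius breaks down once $\delta>5/(4\sqrt\rho)$ (Theorem 4.5).

**Paper organization.** Section 2 analyzes ridge regression under shift. Section 3 identifies the worst shift, which is the main step. Section 4 states the main results, and Section 5 lists what remains open. The proofs are in the Appendix.

**Notation.** For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For scalar random variables, $\langle f,g\rangle=\mathbb E[fg]$ and $\|f\|_k=(\mathbb E|f|^k)^{1/k}$. We abbreviate "with probability approaching 1" as w.p.a. 1.

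## 2 Ridge Regression under Distribution Shift

We standardize the model by setting
$$x=\sqrt d\,X,\qquad y=Y/(\sigma_{\theta_0}^2+\sigma_Z^2)^{1/2},\qquad v=\theta_0/\|\theta_0\|.$$
Then $x\sim\mathcal N(0,I_d)$ and $v^\top x=ay+bg$, where $y$ and $g$ are independent standard normal variables. The component of $x$ orthogonal to $v$ is independent of both.

A *shift* is a random vector $x'=x+D$ with $\mathbb E\|D\|^2\le\delta^2$, where $D$ may depend arbitrarily on $(x,y)$. Problem (2) asks us to estimate the unit vector $v$ from $n$ independent copies $(x_i',y_i)$ of $(x',y)$.

For $\kappa>\max\{0,\rho-1\}$, define
$$\gamma=\frac{\rho}{1+\kappa-\rho},\qquad\lambda=\frac{\kappa}{1+\gamma},\qquad\omega=\frac{\rho}{(1+\kappa)^2-\rho}.\tag{3}$$
We compare the sample ridge estimator with penalty $\lambda$ and the population ridge estimator with penalty $\kappa$:
$$\hat\vartheta=\arg\min_\vartheta\ \frac1n\sum_{i=1}^n(y_i-\vartheta^\top x_i')^2+\lambda\|\vartheta\|^2,\qquad \vartheta_\kappa=\arg\min_\vartheta\ \|y-\vartheta^\top x'\|_2^2+\kappa\|\vartheta\|^2 .$$
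Let $r_\kappa=y-\vartheta_\kappa^\top x'$ and $S=\frac1n\sum_ix_i'x_i'^\top$.

**Lemma 2.1** (Ridge asymptotics). For any sequence of unit vectors $v$ and shifts with $\mathbb E\|D\|^2\le1$ and $\|D\|\le n^{1/4}$,
$$v^\top\hat\vartheta=v^\top\vartheta_\kappa+o_P(1),\qquad\|\hat\vartheta\|^2=\|\vartheta_\kappa\|^2+\omega\|r_\kappa\|_2^2+o_P(1),\qquad\tfrac1n\operatorname{tr}(S+\lambda I)^{-1}=\gamma+o_P(1).$$

Formulas of this type are well known [10]. Our features are non-Gaussian and the linear model is misspecified, so we give a proof, using the leave-one-out method of [8].

## 3 Least Favorable Distributions

Throughout this section, $0<\delta<a$.

### 3.1 Shifts along the Signal

The simplest shifts replace $v^\top x=ay+bg$ by $Ay+Bg$:
$$x'=x+\big((A-a)y+(B-b)g\big)v.\tag{4}$$
They are feasible when $(A,B)$ lies in the half-disc
$$\mathcal D=\{(A,B):\ (A-a)^2+(B-b)^2\le\delta^2,\ B\ge b\}.$$
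For $(A,B)\in\mathcal D$, let $q(A,B)$ be the solution $q\in(0,1)$ of
$$\frac{\rho}{1-q}=\frac{A^2}{q}+\frac{t^2}{1-qt},\qquad t=1-B^2.\tag{5}$$
After multiplication by $1-q$, the right-hand side decreases strictly from $\infty$ to $0$. The solution is therefore unique and continuous in $(A,B)$. Equation (5) is a fixed-point equation for the Bayes overlap, of the kind found in [3]. Define
$$q_\star=\min_{(A,B)\in\mathcal D}q(A,B),\tag{6}$$
fix a minimizer $(A_\star,B_\star)$, and let $t_\star=1-B_\star^2$. From now on,
$$\kappa=\frac{\rho(1-q_\star t_\star)}{t_\star(1-q_\star)}-1,\qquad\Psi(A,B)=\frac{(\kappa+B^2)^2}{A^2}+B^2,\qquad\Psi_\star=\Psi(A_\star,B_\star).\tag{7}$$

Under (4), Lemma 2.1 gives the squared correlation of $\hat\vartheta$ with $v$ as $1/(1+\omega\Psi(A,B))$. The next lemma establishes a saddle point among the shifts (4), in the spirit of Huber's least favorable distributions [11].

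**Lemma 3.1** (Scalar saddle point). The point $(A_\star,B_\star)$ is at distance $\delta$ from $(a,b)$, and $b<B_\star<1$. Moreover, $1+\kappa>\rho/t_\star$, and $\kappa>0$ if $\rho\ge a^2$ or if $\delta$ is small enough. Whenever $\kappa>0$, the following hold.

(i) We have
$$\omega\Psi_\star=\frac{1-q_\star}{q_\star},\qquad\gamma=\frac{t_\star(1-q_\star)}{B_\star^2},\qquad A_\star^2+B_\star^2+\kappa=\frac{A_\star^2}{q_\star t_\star}.$$

(ii) Let $\beta=1-b/B_\star$. If $(A,B)\in\mathcal D$ and $\Delta=\delta^2-(A-a)^2-(B-b)^2$, then
$$\Psi(A,B)+\Big(1+\frac{2(\kappa+B^2)}{A^2}\Big)\frac\Delta\beta\le\Psi_\star.$$

### 3.2 General Shifts

A general shift can do more than (4). It can correlate a direction $w\perp v$ with the response or with the signal feature, and so turn the estimator toward $w$. The next result shows that such decoy directions are not worth their transportation cost.

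**Proposition 3.2** (Decoy directions do not help). Suppose that $\rho\ge a^2$, or that $\delta$ is smaller than a constant $\delta_0(a,\rho)>0$. Then every shift satisfies
$$v^\top\vartheta_\kappa\ \ge\ \sqrt{q_\star}\,\big(\|\vartheta_\kappa\|^2+\omega\|r_\kappa\|_2^2\big)^{1/2}.\tag{8}$$

The proof removes the decoy by partial regression, as in the Frisch–Waugh theorem [9]. This produces a shift of the form (4) and leaves part of the budget unused. Spending the remainder along the signal does at least as much harm as the decoy did.

## 4 High-Dimensional Minimax Analysis

### 4.1 Samples from a Shifted Distribution

Let $L_h$ be the Huber loss, whose derivative $\psi_h$ clips its argument to $[-h,h]$. Draw $U$ uniformly from $[1/8,1/4]$, independently of the data, and set $h=n^U$. With $\lambda$ given by (3) and (7), define
$$\hat\vartheta_H=\arg\min_\vartheta\ \frac1n\sum_{i=1}^nL_h(y_i-\vartheta^\top x_i')+\frac\lambda2\|\vartheta\|^2,\qquad\hat\theta_\star=\sigma_{\theta_0}\sqrt{d\,q_\star}\ \frac{\hat\vartheta_H}{\|\hat\vartheta_H\|},\tag{9}$$
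with the convention $0/0=0$. We can now state the main result.

**Theorem 4.1** (Minimax error under shift). Let Assumption 1.1 hold.

(i) If $\delta\ge a$, then $\mathcal R_n(\delta)=1$.

(ii) Let $\delta<a$, and suppose that $\rho\ge a^2$ or $\delta<\delta_0(a,\rho)$. Then
$$\lim_{n\to\infty}\mathcal R_n(\delta)=1-q_\star,$$
with $q_\star$ defined by (5) and (6). The estimator (9) is asymptotically minimax, and the shift (4) with $(A,B)=(A_\star,B_\star)$ is asymptotically least favorable.

**Remark 4.2** (The optimal estimator). The type-1 DRE minimizes the empirical loss plus $\varepsilon\operatorname{Lip}(L)\|\cdot\|$ [1]. Comparing optimality conditions shows that $\hat\vartheta_H$ is a type-1 DRE for the standardized data, with Huber loss and data-dependent radius $\lambda\|\hat\vartheta_H\|/h$. A rescaled DRE therefore attains the bound. The clipping is there to handle shifts that move a few samples very far, whose realized cost does not concentrate. Averaging $\hat\theta_\star$ over $U$ gives a deterministic estimator with no larger error.

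**Example 4.3** (An over-parametrized setting of [1]). Take $\sigma_{\theta_0}^2=1$, $\sigma_Z^2=0.1$ and $\rho=1.2$. Evaluating (6), and using [6] at radius zero, gives:

| Radius $\varepsilon_0$ of the shift | $0$ | $0.05$ | $0.35$ | $\ge 0.758$ |
|---|---|---|---|---|
| Minimax error | $0.35$ | $0.53$ | $0.85$ | $1$ |

The condition on $\rho$ cannot be dropped.

**Proposition 4.4** (Failure at small aspect ratios). Let Assumption 1.1 hold with $\rho<a^4$. Then $\liminf_n\mathcal R_n(\delta)>1-q_\star$ for all $\delta<a$ sufficiently close to $a$.

### 4.2 Adversarially Perturbed Samples

Now draw the sample from $\mathbb P_{\theta_0}$, and let an adversary who sees it choose $x_i'=x_i+D_i$ subject to $\frac1n\sum_i\|D_i\|^2\le\delta^2$. The perturbed empirical distribution lies in $\mathbb B_\varepsilon(\widehat{\mathbb P}_n)$, so this is the kind of adversary that appears in (1). For an estimator computed from the perturbed sample, let
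$$\mathcal E_n(\hat\theta,\delta)=\sup_{\|\theta_0\|^2=d\sigma_{\theta_0}^2}\ \mathbb E\sup_{D_1,\dots,D_n}\frac{\|\hat\theta-\theta_0\|^2}{\|\theta_0\|^2}.$$
The zero estimator has $\mathcal E_n=1$.

**Theorem 4.5** (Breakdown points). Let Assumption 1.1 hold.

(i) If $\delta>a$, every estimator has $\liminf_n\mathcal E_n\ge1$. If $\delta<a$, a multiple of $\sum_iy_ix_i'$ has
$$\limsup_n\mathcal E_n\le1-\Big(\frac{a-\delta}{\sqrt{\rho+a^2}+\delta}\Big)^2<1.$$

(ii) Let $\rho>1$ and $\sigma_Z\ge\sigma_{\theta_0}$. Let $\hat\theta_{\rm DRE}$ solve (1) with $L(u)=u^2$ and any deterministic sequence of positive radii. If $\delta>5/(4\sqrt\rho)$, then $\liminf_n\mathcal E_n(\hat\theta_{\rm DRE},\delta)\ge1$.

The radii in (ii) may depend on $\delta$, $\rho$, $\sigma_{\theta_0}$ and $\sigma_Z$, so they include those obtained from the asymptotic formula of [1]. The ratio of the two breakdown points is unbounded as $\rho\to\infty$.

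## 5 Conclusion and Future Work

We have determined the smallest error attainable under Wasserstein shifts of the size considered in [1], for all radii when $\rho\ge a^2$. Three questions are not settled here.

1. *Small aspect ratios.* For $\rho<a^2$, we know the minimax error only for small $\delta$ and for $\delta\ge a$. Proposition 4.4 shows that decoy directions can matter in between.
2. *Adversarial perturbations.* Theorem 4.5 gives the optimal breakdown point, but not the exact error below it.
3. *Other noise laws and costs.* Our saddle point is specific to Gaussian noise and the type-2 cost.

## A Proofs for Section 2

*Proof of Lemma 2.1.* Define
$$G_i=\Big(\lambda I+\frac1n\sum_{k\ne i}x_k'x_k'^\top\Big)^{-1},\qquad\hat\vartheta_i=\frac{G_i}n\sum_{k\ne i}x_k'y_k,\qquad e_i=y_i-\hat\vartheta_i^\top x_i',\qquad\gamma_i=\frac{x_i'^\top G_ix_i'}n.$$
Let $\hat r_i=y_i-\hat\vartheta^\top x_i'$. The normal equations give
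$$\lambda\hat\vartheta=\frac1n\sum_ix_i'\hat r_i,\qquad\hat\vartheta-\hat\vartheta_i=\frac1nG_ix_i'\hat r_i,\qquad\hat r_i=\frac{e_i}{1+\gamma_i}.\tag{10}$$
Both $\lambda\|\hat\vartheta\|^2$ and $\lambda\|\hat\vartheta_i\|^2$ are at most $\frac1n\sum_ky_k^2$, so all their moments are bounded. For a fixed unit vector $p$ and $k\ge2$, we have $\mathbb E|p^\top x'|^k=O(n^{(k-2)/4})$. Since $\hat\vartheta_i$ is independent of sample $i$, also $\mathbb E|e_i|^k=O(n^{(k-2)/4})$.

**Step 1: We show concentration.** By (10) and the Efron–Stein and Cauchy–Schwarz inequalities,
$$\operatorname{Var}(p^\top\hat\vartheta)\le\frac1n\mathbb E\big[(p^\top G_1x_1')^2e_1^2\big]=O(n^{-1/2}),$$
$$\operatorname{Var}(\|\hat\vartheta\|^2)\le\frac8n\mathbb E\big[(\hat\vartheta_1^\top G_1x_1')^2e_1^2\big]+\frac{2}{n^3\lambda^4}\mathbb E\big[\|x_1'\|^4e_1^4\big]=O(n^{-1/4}).$$
The first bound is uniform in $p$, so $\|\operatorname{Cov}\hat\vartheta\|\to0$. The same moment bounds give $\mathbb E\|\hat\vartheta-\hat\vartheta_1\|^2\to0$.

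**Step 2: We replace $\gamma_1$ by $\gamma$.** Let $\bar\gamma=\frac1n\mathbb E\operatorname{tr}G_1$. We make three replacements and measure their cost in $\|\cdot\|_4$.

- Replacing $x_1'$ by $x_1$ in $\gamma_1$ costs $O(n^{-1/4})$, because $\|D_1\|\le n^{1/4}$.
- Replacing the resulting Gaussian quadratic form by $\frac1n\operatorname{tr}G_1$ costs $O(n^{-1/2})$.
- Replacing this by $\bar\gamma$ costs $O(n^{-1/2})$ by the bounded differences inequality, because deleting a sample changes the trace by at most $1/\lambda$.

The matrices with rows $x_i'/\sqrt n$ and $x_i/\sqrt n$ have expected squared Frobenius distance at most 1. By the Hoffman–Wielandt inequality for singular values, $\bar\gamma$ is within $O(n^{-1/2})$ of its value for $D=0$. By the Marchenko–Pastur theorem [2], that value converges to the positive solution of $\gamma=\rho/(\lambda+(1+\gamma)^{-1})$, which is the $\gamma$ in (3). This proves the third claim of the lemma. It also gives
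$$\Big\|\hat r_1-\frac{e_1}{1+\gamma}\Big\|_2\le\|e_1\|_4\,\|\gamma_1-\bar\gamma\|_4+\|e_1\|_2\,|\bar\gamma-\gamma|\to0.\tag{11}$$

**Step 3: We compute the means.** Let $\Sigma=\mathbb E[x'x'^\top]$. Then $\|\Sigma\|\le4$, and Bessel's inequality gives $\|\Sigma-I\|_F\le3$. By (10) and (11),
$$\kappa\,\mathbb E\hat\vartheta=\mathbb E[x_1'e_1]+o(1)=\mathbb E[x'y]-\Sigma\,\mathbb E\hat\vartheta+o(1)$$
in Euclidean norm. Hence $\mathbb E\hat\vartheta=\vartheta_\kappa+o(1)$, which with Step 1 proves the first claim.

Let $V=\operatorname{tr}\operatorname{Cov}\hat\vartheta$. Since $\|\operatorname{Cov}\hat\vartheta\|_F\to0$, we have $\operatorname{tr}(\Sigma\operatorname{Cov}\hat\vartheta)=V+o(1)$. Therefore
$$\mathbb Ee_1^2=\|r_\kappa\|_2^2+V+o(1),\qquad\mathbb E[y_1e_1]=\|r_\kappa\|_2^2+\kappa\|\vartheta_\kappa\|^2+o(1).$$
Taking expectations in $\lambda\|\hat\vartheta\|^2=\frac1n\sum_i(y_i-\hat r_i)\hat r_i$ and using (11), we get
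$$\kappa V=\|r_\kappa\|_2^2-\frac{\|r_\kappa\|_2^2+V}{1+\gamma}+o(1).$$
By (3), this says $V=\omega\|r_\kappa\|_2^2+o(1)$. With Step 1, the second claim follows. ∎

## B Proofs for Section 3

*Proof of Lemma 3.1.* Write $q=q_\star$.

**Step 1: We locate the minimizer.** The point $(A_\star,B_\star)$ minimizes $J=A^2/q+t^2/(1-qt)$ over $\mathcal D$, since a smaller value of $J$ would give a smaller root of (5). As $J$ increases in $A$, the minimizer lies on the arc $(a-\delta\cos\phi,\ b+\delta\sin\phi)$, $0\le\phi\le\pi/2$. On this arc,
$$\frac{dJ}{d\phi}=2\delta\Big(\frac Aq\sin\phi-\frac{Bt(2-qt)}{(1-qt)^2}\cos\phi\Big).$$
This is negative at $0$ and positive at $\pi/2$. The minimizer is thus an interior critical point, which forces $B_\star>b$ and $t_\star>0$. With $j=(1-qt_\star)/(qt_\star)$, the critical point equation reads
$$\beta j^2A_\star=(1+2j)(a-A_\star).\tag{12}$$

**Step 2: We verify the identities.** Substituting (5) into (7) gives $1+\kappa=jA_\star^2+t_\star$, that is,
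$$\kappa+B_\star^2=jA_\star^2.\tag{13}$$
Since $t_\star<a^2<1$, (7) gives $1+\kappa>\rho/t_\star>\rho/a^2$. As $\delta\to0$, (13) gives $\kappa\to1/q(a,b)-1>0$. This proves the claims on $\kappa$.

The last two identities in (i) follow from (7) and (13), respectively. For the first, (3), (5) and (7) give
$$\frac{1-q}{q\omega}=\frac{(1-qt_\star)^2}{qt_\star^2}\Big(\frac{A_\star^2}{q}+\frac{t_\star^2}{1-qt_\star}\Big)-\frac{1-q}q=j^2A_\star^2+B_\star^2=\Psi_\star.$$

**Step 3: We prove (ii).** For $A>0$, the map $z\mapsto(\kappa+z)^2/A^2+z$ is convex and increasing on $[-\kappa,\infty)$. It equals $\Psi_\star$ at
$$z=F(A):=A\sqrt{A^2/4+\Psi_\star+\kappa}-A^2/2-\kappa.$$
We have $F(A_\star)=B_\star^2$. Implicit differentiation gives $F'(A_\star)=2j^2A_\star/(1+2j)$, which equals $2(a-A_\star)/\beta$ by (12). Since $F(A)+A^2/2$ is convex on $(0,\infty)$ and $0<\beta<1$,
$$\beta\big(F(A)-B_\star^2\big)\ge2(a-A_\star)(A-A_\star)-(A-A_\star)^2=(A_\star-a)^2-(A-a)^2.$$
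We also have the identity
$$\beta(B_\star^2-B^2)=(B_\star-b)^2-(B-b)^2+(1-\beta)(B-B_\star)^2.$$
Adding the two gives $F(A)-B^2\ge\Delta/\beta$. Claim (ii) follows from the tangent line inequality for the above map at $z=B^2$. ∎

*Proof of Proposition 3.2.* Let $\mu=v^\top\vartheta_\kappa$. Since
$$1=\|y\|_2\le\|r_\kappa\|_2+2\|\vartheta_\kappa\|,\tag{14}$$
the right-hand side of (8) is bounded away from zero over all shifts. It suffices to prove (8) when $\mu>0$. Indeed, $\mu$ is continuous along the segment of shifts from $x$ to $x'$ and is positive at $x$, and (8) then prevents it from reaching zero.

Write $\vartheta_\kappa=\mu(v+\tau w)$ for a unit vector $w\perp v$. Set
$$\xi=v^\top x',\quad\xi_0=v^\top x,\quad\eta=w^\top x',\quad\eta_0=w^\top x,\quad C=1/\mu,\quad r=Cr_\kappa=Cy-\xi-\tau\eta.$$
The normal equations and the budget give
$$\langle\xi,r\rangle=\kappa,\qquad\langle\eta,r\rangle=\kappa\tau,\qquad\|\xi-\xi_0\|_2^2+\|\eta-\eta_0\|_2^2\le\delta^2.\tag{15}$$
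Let $\chi=(1+\kappa-\rho)/(\rho\kappa)>0$, so that $1/\omega=\kappa+\chi\kappa(1+\kappa)$. By Lemma 3.1(i), inequality (8) is equivalent to
$$\|r\|_2^2+\kappa\tau^2+\chi\kappa(1+\kappa)\tau^2\le\Psi_\star.\tag{16}$$

**Step 1: We project out the decoy.** Enlarge the Hilbert space $L^2$ by a unit vector $e$ orthogonal to it. Let $s=\|\eta\|_2^2$, which is positive because $\delta<1$. Define the unit vector $\nu=(\eta+\sqrt\kappa\,e)/\sqrt{s+\kappa}$, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$. By (15), the vector
$$r-\sqrt\kappa\,\tau e=Cy-\xi-\tau\sqrt{s+\kappa}\,\nu$$
is orthogonal to $\nu$. Hence
$$\Pi(Cy-\xi)=r-\sqrt\kappa\,\tau e,\qquad\tau\sqrt{s+\kappa}=\langle\nu,Cy-\xi\rangle.\tag{17}$$
Let $A=\langle\Pi\xi,y\rangle$ and $B=\|\Pi\xi-Ay\|_2$. Then
$$A(C-A)-B^2=\langle\Pi\xi,Cy-\Pi\xi\rangle=\langle\xi,\Pi(Cy-\xi)\rangle=\kappa.$$
Thus $A>0$ and $C-A=(\kappa+B^2)/A$. Consequently,
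$$\Psi(A,B)=\|Cy-\Pi\xi\|_2^2\ge\|\Pi(Cy-\xi)\|_2^2=\|r\|_2^2+\kappa\tau^2.\tag{18}$$

**Step 2: We bound the decoy by the unused budget.** Let $E=\operatorname{span}\{y,\xi_0\}$, and let $\sigma$ be the norm of the projection of $\nu$ onto $E$. The projection of $\eta$ onto $E$ then has squared norm $p^2=\sigma^2(s+\kappa)$.

The unit vector $\eta_0$ is orthogonal to $E$. Therefore $\|\eta-\eta_0\|_2^2\ge p^2$, and also
$$\|\eta-\eta_0\|_2^2\ge1-\langle\eta_0,\eta\rangle^2/s\ge p^2/s.$$
With $m=\min\{s,1\}$, the two bounds give $\|\eta-\eta_0\|_2^2\ge\sigma^2+\kappa\sigma^2/m$.

Let $z=\langle\nu,\xi-\xi_0\rangle$. Since $\xi_0=ay+bg$,
$$(A-a)^2+(B-b)^2\le\|\Pi\xi-\xi_0\|_2^2=\|\xi-\xi_0\|_2^2-z^2+\langle\nu,\xi_0\rangle^2.$$
Using $\langle\nu,\xi_0\rangle^2\le\sigma^2$ and (15), we obtain
$$\Delta:=\delta^2-(A-a)^2-(B-b)^2\ge z^2+\kappa\sigma^2/m.$$
Let $\ell=\|Cy-\xi_0\|_2$, so that $\ell^2=(C-a)^2+b^2$. By (17) and the Cauchy–Schwarz inequality,
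$$(s+\kappa)\tau^2\le(\sigma\ell+|z|)^2\le(m\ell^2/\kappa+1)\Delta.$$
It follows that
$$\kappa(1+\kappa)\tau^2\le(1+\kappa)\frac{m\ell^2+\kappa}{m+\kappa}\,\Delta\le K\Delta,\qquad K:=\kappa+\max\{1,\ell^2\},$$
because the fraction is monotone in $m\in[0,1]$. In view of (18), inequality (16) reduces to
$$\Psi(A,B)+\chi K\Delta\le\Psi_\star.\tag{19}$$

**Step 3: We spend the unused budget.** Let
$$A_1=a-|A-a|,\qquad B_1=b+|B-b|,\qquad N=\kappa+B_1^2,\qquad c=N/A_1.$$
The point $(A_1,B_1)$ lies in $\mathcal D$ and has the same $\Delta$. Also $0<A_1<1$, $C-A\le c$, and $\Psi(A,B)\le\Psi(A_1,B_1)$. Lemma 3.1(ii) therefore implies (19) whenever
$$\chi\beta K\le1+2c/A_1.\tag{20}$$
As $\delta\to0$, both $\chi$ and $K$ stay bounded uniformly over shifts, while $\beta\le\delta/b$. This proves the proposition for small $\delta$.

Now let $\rho\ge a^2$, and put $T=b/B_\star=1-\beta$. Lemma 3.1 gives $\kappa\ge a^2/t_\star-1=(B_\star^2-b^2)/t_\star$. Hence
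$$\chi\le\frac1{a^2}\Big(1+\frac{b^2}\kappa\Big)\le\frac{B_\star^2}{B_\star^2-b^2}=\frac1{1-T^2},\qquad\chi\beta\le\frac1{1+T}\le1.\tag{21}$$

*Case 1: $c\le1$.* We have $|C-a|\le c+1-A_1$ and $\kappa+b^2\le cA_1$. Thus
$$\kappa+\ell^2\le c^2+(2-A_1)c+(1-A_1)^2\le1+(3-A_1)c\le1+2c/A_1.$$
The same bound holds for $\kappa+1\le1+cA_1$. By (21), inequality (20) holds.

In the two remaining cases $c>1$, and we claim that $|C-a|\le c$. The lower bound follows from $C>0$. If $A\le a$, then $C-a\le C-A\le c$. If $A=a+u$ with $u>0$, then $A<2$ and
$$C-a\le N/A+u=c(1-2u/A)+u\le c.$$
This proves the claim. Since $\kappa+b^2\le N\le c$, it follows that
$$K\le c^2+\kappa+b^2\le2c^2.\tag{22}$$

*Case 2: $c>1$ and $\chi a^2\le2$.* Choose $A_2\in[a-\delta,A_1]$ with $(a-A_2)^2=(a-A_1)^2+\Delta$. Then $(A_2,B_1)\in\mathcal D$ and $\Delta\le2(A_1-A_2)(a-A_2)$. Therefore
$$\Psi(A_2,B_1)-\Psi(A_1,B_1)=c^2\,\frac{A_1^2-A_2^2}{A_2^2}\ge\frac{c^2\Delta}{A_2(a-A_2)}\ge\frac{4c^2\Delta}{a^2}\ge\chi K\Delta.$$
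As $\Psi(A_2,B_1)\le\Psi_\star$ by Lemma 3.1(ii), inequality (19) follows.

*Case 3: $c>1$ and $\chi a^2>2$.* By (21), $\kappa<b^2$ and $T^2>1/2$, so $\chi\beta<3/5$. Moreover, $K\le c^2+2$ by (22), and $N<b^2+(a+b)^2<3$. The quantity $2c/A_1=2c^2/N$ is thus at least $2c^2/3$, and it is also at least $2$. Hence
$$\chi\beta K\le\frac35(c^2+2)=1+\frac9{10}\cdot\frac{2c^2}3+\frac1{10}\cdot2\le1+\frac{2c}{A_1},$$
which is (20). ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* For (i), use (4) with $(A,B)=(0,b)$. The law of the data is then the same for $v$ and $-v$. Since $\frac12\|\hat v-v\|^2+\frac12\|\hat v+v\|^2\ge1$ for every $\hat v$, we get $\mathcal R_n\ge1$. The zero estimator attains this value.

We prove (ii) in four steps. The first two give the lower bound, and the last two give the upper bound.

**Step 1: We identify the posterior.** Draw $v$ uniformly from the unit sphere, and use (4) with $(A_\star,B_\star)$. Given $y$ and $v$, we have $x'\sim\mathcal N(A_\star yv,\ I-t_\star vv^\top)$. As a function of $v$, the likelihood is proportional to
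$$\exp\Big(-\frac{t_\star}{2B_\star^2}\sum_i(v^\top x_i')^2+\frac{A_\star}{B_\star^2}\sum_iy_i\,v^\top x_i'\Big).$$
Since $\|v\|$ is constant, the posterior density on the sphere is proportional to the density of the Gaussian law $\mathcal G=\mathcal N(\hat m,\Gamma)$, where
$$\hat m=\frac{A_\star}{t_\star}\hat\vartheta,\qquad\Gamma=\frac{B_\star^2}{nt_\star}(S+\lambda I)^{-1}.$$

For this shift, $\vartheta_\kappa=\mu v$ and $\|r_\kappa\|_2^2=\mu^2\Psi_\star$, where Lemma 3.1(i) gives
$$\mu=\frac{A_\star}{A_\star^2+B_\star^2+\kappa}=\frac{q_\star t_\star}{A_\star}.$$
Lemma 2.1 applies, because truncating the Gaussian vector $D$ at $n^{1/4}$ changes no sample w.p.a. 1 and changes $D$ by $o(1)$ in mean square. Together with Lemma 3.1(i), it yields
$$\|\hat m\|^2\overset P\to q_\star^2(1+\omega\Psi_\star)=q_\star,\qquad\operatorname{tr}\Gamma\overset P\to B_\star^2\gamma/t_\star=1-q_\star.\tag{23}$$

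**Step 2: We show that $\hat m$ approximates the posterior mean.** The vectors $x_i'$ are Gaussian with bounded covariance. So w.p.a. 1, the eigenvalues of $n\Gamma$ lie between two positive constants. By (23), there is a sequence $\epsilon_n\to0$ such that, w.p.a. 1, the shell $\{\vartheta:|\|\vartheta\|-1|\le\epsilon_n\}$ has $\mathcal G$-probability at least $1/2$.

Fix data with these properties. Along each radial segment of the shell, the Gaussian density and the polar Jacobian vary by a factor $e^{O(n\epsilon_n)}$. The posterior probability of any subset of the sphere is therefore at most $2e^{o(n)}$ times the $\mathcal G$-probability of the corresponding part of the shell. Consequently, for every unit vector $p$ and fixed $\epsilon>0$,
$$\Pr\big(p^\top(v-\hat m)>\epsilon\mid\text{data}\big)\le2e^{o(n)}\,\mathcal G\big(p^\top(\vartheta-\hat m)>\epsilon-\epsilon_n\big)\le e^{o(n)-c_0n\epsilon^2},$$
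uniformly in $p$, for a constant $c_0>0$.

Let $\bar v$ be the posterior mean, and take $p$ in the direction of $\bar v-\hat m$. We obtain $\|\bar v-\hat m\|\overset P\to0$. The Bayes risk $1-\mathbb E\|\bar v\|^2$ thus converges to $1-q_\star$, and $\liminf_n\mathcal R_n\ge1-q_\star$.

**Step 3: We truncate a general shift.** Fix any sequence of unit vectors $v$ and shifts. Let $M=\log n$ and
$$\zeta_n(h)=\mathbb E\big[\min\{h,\|D\|\}^2\,\mathbf 1\{\|D\|>h/M\}\big].$$
For $z>0$, we have $\int_0^{Mz}\min\{h,z\}^2\,dh/h=z^2(\frac12+\log M)$. Hence
$$\mathbb E_U\,\zeta_n(n^U)\le\frac{8(\frac12+\log M)}{\log n}\to0.$$
The error of (9) is bounded. By Markov's inequality, it therefore suffices to treat deterministic sequences $h\in[n^{1/8},n^{1/4}]$ with $\zeta_n(h)\to0$.

Let $\tilde D=D\,\mathbf 1\{\|D\|\le h/M\}$. Let $\tilde\vartheta$ be the ridge estimator for the data $(x_i+\tilde D_i,y_i)$, with residuals $\tilde r_i$. Both Lemma 2.1 and Proposition 3.2 apply to $\tilde D$. Together with (14), they show that $\|\tilde\vartheta\|$ is bounded away from zero w.p.a. 1, and that
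$$v^\top\tilde\vartheta/\|\tilde\vartheta\|\ge\sqrt{q_\star}-o_P(1).\tag{24}$$

**Step 4: We compare $\hat\vartheta_H$ with $\tilde\vartheta$.** The vector $\tilde\vartheta$ and all its leave-one-out versions $\tilde\vartheta_i$ have norm at most $C_0=\sqrt{2/\lambda}$ w.p.a. 1. By (10) and a Gaussian union bound, w.p.a. 1 all $i$ satisfy
$$|\tilde r_i|\le|y_i|+|\tilde\vartheta_i^\top x_i|+C_0\|\tilde D_i\|\le\log n+C_0\|\tilde D_i\|\le h.$$
Let $\mathcal I=\{i:\|D_i\|>h/M\}$. On this event, the gradient at $\tilde\vartheta$ of the objective in (9) is
$$\frac1n\sum_{i\in\mathcal I}\Big(x_i\tilde r_i-x_i'\,\psi_h(\tilde r_i-D_i^\top\tilde\vartheta)\Big).\tag{25}$$

For $i\in\mathcal I$ we have $\tilde D_i=0$, so $|\tilde r_i|\le\log n$. Since $\mathbb E|\mathcal I|\le nM^2/h^2$, this gives $\frac1n\sum_{\mathcal I}\tilde r_i^2=o_P(1)$. Moreover,
$$|\psi_h(\tilde r_i-D_i^\top\tilde\vartheta)|\le|\tilde r_i|+\min\{h,C_0\|D_i\|\},$$
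so $\zeta_n(h)\to0$ gives $\frac1n\sum_{\mathcal I}\psi_h(\tilde r_i-D_i^\top\tilde\vartheta)^2=o_P(1)$.

The matrices with rows $x_i$ and $x_i'$ have operator norm $O_P(\sqrt n)$. The norm of (25) is therefore $o_P(1)$, and strong convexity yields $\|\hat\vartheta_H-\tilde\vartheta\|=o_P(1)$. Thus (24) also holds for $\hat\vartheta_H$, and the relative error of $\hat\theta_\star$ is
$$1+q_\star-2\sqrt{q_\star}\,\frac{v^\top\hat\vartheta_H}{\|\hat\vartheta_H\|}\le1-q_\star+o_P(1).$$
The error is bounded, so the bound passes to expectations. The sequence of shifts was arbitrary, which completes the proof. ∎

*Proof of Proposition 4.4.* We first show that $\inf_{\delta<a}q_\star>0$. Suppose that $q_\star\to0$ along a sequence of radii. Then (5) forces $A_\star\to0$. Since $\delta<a$, it follows that $B_\star\to b$ and $t_\star\to a^2$. Passing to the limit in (5) gives $\rho\ge a^4$, a contradiction.

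It remains to show that $\inf_n\mathcal R_n(\delta)\to1$ as $\delta\uparrow a$, where we may assume $d\ge2$. Let $v_\pm=(c,\pm s,0,\dots,0)$ with $c^2+s^2=1$. Under $v_\pm$, the features can be written as
$$x_\pm=ayv_\pm+g_\pm,\qquad g_\pm\sim\mathcal N(0,\Sigma_\pm),\qquad\Sigma_\pm=I-a^2v_\pm v_\pm^\top,$$
with $g_\pm$ independent of $y$. By [7], $g_+$ and $g_-$ can be coupled so that
$$\mathbb E\|g_+-g_-\|^2=\operatorname{tr}\Big(\Sigma_++\Sigma_--2\big(\Sigma_+^{1/2}\Sigma_-\Sigma_+^{1/2}\big)^{1/2}\Big)=2(1+b^2)-2\sqrt{(1+b^2)^2-4a^4c^2s^2}.$$
The second equality uses $\operatorname{tr}\sqrt H=(\operatorname{tr}H+2\sqrt{\det H})^{1/2}$ for positive semidefinite $2\times2$ matrices $H$. The midpoint $x'=(x_++x_-)/2$ then satisfies
$$\mathbb E\|x'-x_\pm\|^2=a^2s^2+\frac14\mathbb E\|g_+-g_-\|^2=a^2-\frac{2a^2b^2}{1+b^2}c^2+O(c^4).$$
For each small $c>0$, this is less than $a^2$. Thus $x'$ is a feasible shift of both models once $\delta$ is close enough to $a$. For such $\delta$ and every $n$,
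$$\mathcal R_n(\delta)\ge\tfrac14\|v_+-v_-\|^2=1-c^2.\qquad∎$$

*Proof of Theorem 4.5.* Let $\mathsf X$ and $\mathsf X'$ have rows $x_i/\sqrt n$ and $x_i'/\sqrt n$, and let $\mathsf y=(y_i/\sqrt n)_{i\le n}$. The adversary's constraint is $\|\mathsf X'-\mathsf X\|_F\le\delta$. Conditioning on $\mathsf y$ shows that
$$\|\mathsf y\|\overset P\to1,\qquad v^\top\mathsf X^\top\mathsf y\overset P\to a,\qquad\|\mathsf X^\top\mathsf y\|\overset P\to\sqrt{\rho+a^2}.\tag{26}$$

**Step 1: We prove (i).** If $\delta>a$, the perturbation $D_i=-ay_iv$ is feasible on an event that depends only on $\mathsf y$ and has probability tending to 1. It gives the same law of the data under $v$ and $-v$. The argument for Theorem 4.1(i) therefore applies.

If $\delta<a$, let $c=(a-\delta)/(\sqrt{\rho+a^2}+\delta)$. By (26), the cosine of the angle between $\mathsf X'^\top\mathsf y$ and $v$ is at least $c-o_P(1)$, uniformly over perturbations. The estimate $\hat v=c\,\mathsf X'^\top\mathsf y/\|\mathsf X'^\top\mathsf y\|$ then has bounded error, which is at most $1-c^2+o_P(1)$.

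**Step 2: We identify two regimes of the DRE.** For the squared loss and radius $\varepsilon'$, the supremum in (1) equals $\big((\mathbb E_{\widehat{\mathbb P}_n}(Y-\theta^\top X)^2)^{1/2}+\sqrt{\varepsilon'}\|\theta\|\big)^2$ [4]. In standardized variables, the DRE thus minimizes
$$\|\mathsf y-\mathsf X'\vartheta\|+k\|\vartheta\|,\qquad k=\sqrt{d\varepsilon'}>0,$$
and its relative error is $\|\vartheta/a-v\|^2$. Similar objectives are known to return zero for large $k$ and to interpolate for small $k$ [15]. We need both thresholds.

Let $u=\mathsf y/\|\mathsf y\|$ and $k_+=\|\mathsf X^\top u\|$. A feasible rank-one perturbation reduces $\|\mathsf X'^\top u\|$ to $\max\{k_+-\delta,0\}$. Also $\|\mathsf y-\mathsf X'\vartheta\|\ge\|\mathsf y\|-u^\top\mathsf X'\vartheta$. So if $k>k_+-\delta$, the adversary can make zero the unique minimizer, and the error is 1.

Next, let $p=(\mathsf X\mathsf X^\top)^{-1}\mathsf y$, let $\vartheta_0=\mathsf X^\top p$ be the minimum-norm interpolator, and let $k_-=\|\vartheta_0\|/\|p\|$. For every $\vartheta$,
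$$\|\vartheta\|\ge\frac{p^\top\mathsf X\vartheta}{\|\vartheta_0\|}\ge\|\vartheta_0\|-\frac{\|\mathsf y-\mathsf X\vartheta\|}{k_-}.$$
So if $k<k_-$, then $\vartheta_0$ is the unique minimizer on the unperturbed data.

**Step 3: We show that these regimes cover every $k$.** For $\rho>1$, the normalized traces of $(\mathsf X\mathsf X^\top)^{-1}$ and $(\mathsf X\mathsf X^\top)^{-2}$ converge to $1/(\rho-1)$ and $\rho/(\rho-1)^3$, and the operator norms stay bounded w.p.a. 1 [2]. We have $y_i=av^\top x_i+bz_i$, with standard normal $z_i$ independent of the features. Rotation invariance and concentration of quadratic forms give
$$v^\top\vartheta_0\overset P\to\frac a\rho,\qquad\|\vartheta_0\|^2\overset P\to\frac{a^2}\rho+\frac{b^2}{\rho-1},\qquad\|p\|^2\overset P\to\frac{a^2}{\rho(\rho-1)}+\frac{b^2\rho}{(\rho-1)^3}.$$
Comparing the last two limits term by term, we get $k_-\ge(\rho-1)/\sqrt\rho-o_P(1)$. Since $a^2\le1/2$, (26) then yields
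$$k_+-k_-\le\frac{1+a^2/2}{\sqrt\rho}+o_P(1)\le\frac5{4\sqrt\rho}+o_P(1).$$
Thus, w.p.a. 1, every $k$ satisfies $k>k_+-\delta$ or $k<k_-$. In the first case, the adversary forces error 1. In the second, it leaves the data unchanged, and since $b\ge a$,
$$\|\vartheta_0/a-v\|^2\overset P\to1-\frac1\rho+\frac{b^2}{a^2(\rho-1)}>1.$$
The worst-case error is therefore at least 1 w.p.a. 1, which proves (ii). ∎
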